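# Sliding stochastic linearized generalized ADMM: Minimax convergence rates and large deviation properties via an effective variance

Claude

*Autonomous unpublished manuscript*

**Abstract**

The stochastic linearized generalized alternating direction method of multipliers (SLG-ADMM) of Hu, Guo and Han solves two-block convex problems at the expected rate $\mathcal O(N^{-1/2})$. Accelerated methods improve the lower-order terms, but their leading term still involves the full variance $\sigma^2$ of the gradient noise. Under the same assumptions, we show that reusing each mini-batch gradient for $m$ ADMM steps replaces $\sigma^2$ by an effective variance $\sigma_m^2\le\sigma^2$, which discounts noise transversal to the linear constraint. With $N$ samples and $N$ steps, the error is $\mathcal O\big(N^{-1}+\min_m\{m^2N^{-2}+\sigma_mN^{-1/2}\}\big)$. If $\sigma_m=\mathcal O(m^{-\omega})$ with $\omega\in[0,1]$, this is $\mathcal O(N^{-(1+2\omega)/(2+\omega)})$, which ranges from $N^{-1/2}$ to $N^{-1}$. For every decay profile of $\sigma_m$, we prove a matching lower bound for all randomized methods. We also obtain a large deviation bound that needs no bounded domain.

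**Keywords:** Alternating direction method of multipliers; stochastic approximation; effective variance; minimax rate; high probability bound

## 1. Introduction

This paper concerns the convex program
$$\min\{\theta_1(x)+\theta_2(y)\mid Ax+By=b,\ x\in\mathcal X,\ y\in\mathcal Y\}.\tag{1}$$
Here $A\in\mathbb R^{n\times n_1}$, $B\in\mathbb R^{n\times n_2}$, and the sets $\mathcal X,\mathcal Y$ are closed and convex. The function $\theta_2$ is convex and may be nonsmooth or extended-valued. The function $\theta_1$ is convex with an $L$-Lipschitz gradient on $\mathcal X$. It is accessed through a stochastic first-order oracle (SFO), whose answer $G(x,\xi)$ at $x\in\mathcal X$ satisfies
$$\text{(a) }\ \mathbb E[G(x,\xi)]=\nabla\theta_1(x),\qquad \text{(b) }\ \mathbb E\|G(x,\xi)-\nabla\theta_1(x)\|^2\le\sigma^2 .$$

Stochastic versions of ADMM for (1) were analyzed by Ouyang *et al.* (2013) and Gao *et al.* (2018), among others. Hu *et al.* (2024) added the relaxation factor $\alpha\in(0,2)$ of Eckstein and Bertsekas (1992). Their main theorem bounds the expected objective error and constraint violation of the resulting SLG-ADMM by $\mathcal O(N^{-1/2})$. For light-tailed noise and bounded $\mathcal X$, they obtain $\mathcal O(N^{-1/2}\ln N)$ with high probability. Accelerated ADMM and primal-dual methods (Azadi and Sra, 2014; Chen *et al.*, 2014; Lan *et al.*, 2023) have led to the benchmark
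$$\mathcal O\Big(\frac{\kappa\rho R}{N}+\frac{LR^2}{N^2}+\frac{\sigma R}{\sqrt N}\Big),\tag{2}$$
where $\kappa$, $\rho$ and $R$ bound the constraint matrix, an optimal multiplier and the initial distance to a solution. Deng *et al.* (2026) obtain faster rates per iteration by using growing batches, again in terms of $\sigma$. In these parameters alone, (2) cannot be improved; see Nemirovski and Yudin (1983) and Ouyang and Xu (2021).

However, (2) charges equally for noise in all directions, including those that the constraint forbids. The special role of tangential noise is known asymptotically (Duchi and Ruan, 2021), and for smooth problems with exact projections onto the constraint (Li and Zhang, 2021). For consensus constraints, Vogels *et al.* (2022) and Takezawa *et al.* (2026) analyze decentralized SGD through the whole spectrum of the network. Tyurin and Richtárik (2024) and Kluger *et al.* (2026) determine trade-offs between averaging and communication, up to logarithms, for zero-respecting and linear-span methods, respectively. To our knowledge, no earlier result determines how much noise the constraint removes in (1), where nonsmooth terms are present and the matrices are available only through products.

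We answer this question. For the effective variance $\sigma_m^2$ defined in (7), a variant of SLG-ADMM attains
$$\mathcal O\Big(\frac{\kappa\rho R}{N}+\min_{1\le m\le N}\Big\{\frac{LR^2m^2}{N^2}+\frac{\sigma_mR}{\sqrt N}\Big\}\Big)\tag{3}$$
under the assumptions of Hu *et al.* (2024), at the same order of cost per step. The choice $m=1$ already gives (2), and (3) is $o(N^{-1/2})$ whenever $\sigma_m\to0$. We prove that (3) is minimax optimal up to an absolute constant. We also give a problem on which our method has error $\mathcal O(N^{-1})$, while SLG-ADMM has error $\Omega(N^{-1/2})$ for all constant parameters.

Section 2 gives the algorithm and preliminaries. Section 3 proves the expected rate, the high probability bound and the lower bound. Section 4 concludes.

**Notation 1.** We write $u=(x,y)$, $w=(x,y,\lambda)$, $\theta(u)=\theta_1(x)+\theta_2(y)$ and $K=(A\ \ B)$. We fix $\kappa>0$ with $\kappa\ge\|K\|$. Norms are Euclidean or spectral, and $\|v\|_H^2=v^\top Hv$. The indicator function of a set $\mathcal C$ is $\iota_{\mathcal C}$.

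## 2. Sliding Stochastic Linearized Generalized ADMM

We first state the method and then collect the facts needed for its analysis.

---

**Algorithm 1: Sliding SLG-ADMM**

Choose $u^0\in\mathcal X\times\mathcal Y$, $\alpha\in(0,2)$, $\tau>0$ and integers $m,T\ge1$. Set $\lambda^0=0$, $\bar u^0=\hat u^0=u^0$ and $\beta=\alpha\tau/(4\kappa^2)$.

**For** $t=1,\dots,T$:

1. Set $\gamma_t=2/(t+1)$, $s_t=2T-t$, $\tau_t=\tau s_t/t$, $\beta_t=\beta t/s_t$, and
$$G_{1,t}=\tau_tI-\beta_tA^\top A,\qquad G_{2,t}=\tau_tI-\beta_tB^\top B.$$
2. Let $g^t$ be the mean of $m$ SFO answers at $\underline x^t=(1-\gamma_t)\bar x^{t-1}+\gamma_t\hat x^{t-1}$, and put
$$\varphi_t(x)=(g^t)^\top x+\tfrac Lt\|x-\hat x^{t-1}\|^2 .$$
3. From $w^{t,0}=w^{t-1}$, compute $w^{t,1},\dots,w^{t,m}$ by repeating the following step $w^-\mapsto w^+$:
$$\begin{aligned}
x^+&=\arg\min_{x\in\mathcal X}\Big\{\varphi_t(x)-x^\top A^\top\lambda^-+\tfrac{\beta_t}2\|Ax+By^--b\|^2+\tfrac12\|x-x^-\|^2_{G_{1,t}}\Big\},\\
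y^+&=\arg\min_{y\in\mathcal Y}\Big\{\theta_2(y)-y^\top B^\top\lambda^-+\tfrac{\beta_t}2\|\alpha Ax^++(1-\alpha)(b-By^-)+By-b\|^2+\tfrac12\|y-y^-\|^2_{G_{2,t}}\Big\},\\
\lambda^+&=\lambda^--\beta_t\big(\alpha Ax^++(1-\alpha)(b-By^-)+By^+-b\big).
\end{aligned}$$
4. Set $w^t=w^{t,m}$, $\hat u^t=\frac1m\sum_{j=1}^mu^{t,j}$ and $\bar u^t=(1-\gamma_t)\bar u^{t-1}+\gamma_t\hat u^t$.

**Output** $\bar u^T$.

---

With $N=mT$, the algorithm uses $N$ SFO calls, $N$ projections onto $\mathcal X$, $N$ proximal steps for $\theta_2+\iota_{\mathcal Y}$, and at most $4N+2$ products with $A,B$ or their transposes. Step 3 is the SLG-ADMM update for the model $\varphi_t$. The outer loop is Nesterov's acceleration in the form of Lan (2012). Freezing a mini-batch gradient during an inner loop is the sliding technique of Lan *et al.* (2023), who use it to save gradient evaluations. Our new observation, Lemma 5, is that the inner loop also suppresses noise.

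**Assumption.** As in Hu *et al.* (2024):

(i) The Lagrangian $\theta(u)-\lambda^\top(Ku-b)$ has a saddle point $w^*=(u^*,\lambda^*)$ on $\mathcal X\times\mathcal Y\times\mathbb R^n$, and the $y$-subproblems have minimizers.

(ii) $\nabla\theta_1$ is $L$-Lipschitz on $\mathcal X$.

(iii) The SFO uses independent samples and satisfies (a) and (b).

Let $R>0$ satisfy $R\ge\|u^0-u^*\|$. For $u\in\mathcal X\times\mathcal Y$ and $\rho>0$, define
$$\Phi_\lambda(u)=\theta(u)-\theta(u^*)-\lambda^\top(Ku-b),\qquad \mathcal E_\rho(u)=\max_{\|\lambda\|\le\rho}\Phi_\lambda(u)=\theta(u)-\theta(u^*)+\rho\|Ku-b\|.$$
Since $\Phi_{\lambda^*}\ge0$, for $\rho\ge2\|\lambda^*\|$ we have
$$|\theta(u)-\theta(u^*)|\le\mathcal E_\rho(u),\qquad \|Ku-b\|\le2\mathcal E_\rho(u)/\rho.\tag{4}$$

We use the variational inequality framework of Fang *et al.* (2015) and Hu *et al.* (2024). Let $F(w)=(-K^\top\lambda,\ Ku-b)$, an affine map with skew-symmetric linear part. With $\chi=(1-\alpha)/\alpha$, put
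$$H_t=\begin{pmatrix}G_{1,t}&0&0\\0&\frac{\beta_t}\alpha B^\top B+G_{2,t}&\chi B^\top\\0&\chi B&\frac1{\alpha\beta_t}I\end{pmatrix},\qquad M_t=\begin{pmatrix}I&0&0\\0&I&0\\0&-\beta_tB&\alpha I\end{pmatrix}.$$
In terms of $\nu_t(w)=\lambda+(1-\alpha)\beta_tBy$, completing the square gives
$$\|w\|^2_{H_t}=\|x\|_{G_{1,t}}^2+\|y\|^2_{G_{2,t}}+(2-\alpha)\beta_t\|By\|^2+\frac{\|\nu_t(w)\|^2}{\alpha\beta_t},\tag{5}$$
and the multiplier update becomes
$$\nu_t(w^+)=\nu_t(w^-)-\alpha\beta_t(Ku^+-b).\tag{6}$$

The *effective variance* $\sigma_m^2$ is defined by
$$P_m=I+\frac{m^2}{\kappa^2}K^\top K,\qquad |d|_m=\|(d,0)\|_{P_m^{-1}},\qquad \sigma_m^2=\sup_{x\in\mathcal X}\mathbb E\,|G(x,\xi)-\nabla\theta_1(x)|_m^2,\tag{7}$$
where $d\in\mathbb R^{n_1}$. By the Cauchy–Schwarz inequality, $|d^\top x|\le|d|_m\|u\|_{P_m}$ for every $u=(x,y)$.

**Lemma 2.** *(i) We have $\sigma_m\le\sigma$. The sequence $\sigma_m$ is nonincreasing, and $m\sigma_m$ is nondecreasing.*

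*(ii) If $B=0$, then $|A^\top\zeta|_m\le\kappa\|\zeta\|/m$ for every $\zeta$.*

*(iii) Let $\kappa_+$ be the least positive singular value of $K\ne0$, let $\Pi$ be the orthogonal projector onto $\ker K$, and let $\sigma_\parallel^2=\sup_{x\in\mathcal X}\mathbb E\|\Pi(G(x,\xi)-\nabla\theta_1(x),0)\|^2$. Then $\sigma_m\le\sigma_\parallel+\kappa\sigma/(\kappa_+m)$.*

*Proof.* On an eigenvector of $K^\top K$ with eigenvalue $s^2$, the matrix $P_m^{-1}$ acts by the factor $(1+m^2s^2/\kappa^2)^{-1}$. This factor is at most $\min\{1,\kappa^2/(m^2s^2)\}$ and is nonincreasing in $m$. Its product with $m^2$ is nondecreasing. All three claims follow. □

Throughout the analysis, we set
$$D_t=tH_t\ \ (t\ge1),\qquad \|w\|_{D_0}^2=2T\Big(\tau\|u\|^2+\frac{\|\lambda\|^2}{\alpha\beta}\Big),\qquad \Lambda=\frac{80T}{\alpha^2\tau}.$$

**Lemma 3.** *(i) We have $G_{1,t},G_{2,t}\succeq\frac{\tau_t}2I$ and $D_0\succeq D_1\succeq\dots\succeq D_T\succ0$.*

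*(ii) Let $1\le t\le T$ and $k\le m$. Suppose that vectors $d^j=(d^j_u,d^j_\lambda)$, $0\le j\le k$, satisfy $\|d^j\|_{D_t}^2\le2S$ and, for $j\ge1$,*
$$\nu_t(d^j)=\nu_t(d^{j-1})-\alpha\beta_tKd_u^j.$$
*Then $\big\|t\sum_{j=1}^kd_u^j\big\|^2_{P_m}\le\Lambda m^2S$.*

*Proof.* (i) Since $t\le T\le s_t$, we have $\beta_t\kappa^2\le\alpha\tau/4\le\tau_t/2$. This gives the bound on $G_{1,t}$ and $G_{2,t}$. By (5),
$$\|w\|^2_{D_t}\ge s_t\Big(\frac\tau2\|u\|^2+\frac{\|\nu_t(w)\|^2}{\alpha\beta}\Big),\tag{8}$$
so $D_t\succ0$. For $t=0,\dots,T$,
$$\|w\|^2_{D_t}=(2T-t)\Big(\tau\|u\|^2+\frac{\|\lambda\|^2}{\alpha\beta}\Big)+\frac{\beta t^2}{2T-t}\big(\chi\|By\|^2-\|Ax\|^2\big)+2\chi t\,\lambda^\top By .$$
Regard the right side as a function of real $t\in[0,T]$. The derivative of $t^2/(2T-t)$ lies in $[0,3]$. Also $2\chi\lambda^\top By\le\|\lambda\|^2/(\alpha\beta)+\alpha\beta\chi^2\|By\|^2$. Hence the derivative of the right side is at most
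$$-\tau\|u\|^2+\beta\big(3\max\{\chi,0\}+\alpha\chi^2\big)\|By\|^2\le-\tau\|u\|^2+\frac{4\beta\kappa^2}\alpha\|y\|^2\le0 .$$

(ii) Let $z=t\sum_{j=1}^kd_u^j$. By (8),
$$\|z\|^2\le\frac{4t^2m^2S}{\tau s_t}\le\frac{16Tm^2S}{\alpha^2\tau}.$$
The recursion telescopes to $Kz=\frac{s_t}{\alpha\beta}\big(\nu_t(d^0)-\nu_t(d^k)\big)$. Using (8) again,
$$\|Kz\|^2\le\frac{8s_tS}{\alpha\beta}\le\frac{64T\kappa^2S}{\alpha^2\tau}.$$
Multiply the second estimate by $m^2/\kappa^2$ and add the first. □

## 3. Theoretical Analysis of Sliding SLG-ADMM

Subsection 3.1 bounds the expected error, and Subsection 3.2 bounds its tail. Subsection 3.3 shows that the expected rate is optimal.

### 3.1 Expected convergence rate

We need two inequalities for an inner step. The first is of the usual kind. The second compares two trajectories.

**Lemma 4.** *Let $w^-\mapsto w^+$ be an inner step of stage $t$.*

*(i) For every $\lambda$, with $w=(u^*,\lambda)$,*
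$$\varphi_t(x^+)-\varphi_t(x^*)+\theta_2(y^+)-\theta_2(y^*)-\lambda^\top(Ku^+-b)+\tfrac Lt\|x^+-x^*\|^2\le\tfrac12\|w^--w\|^2_{H_t}-\tfrac12\|w^+-w\|_{H_t}^2 .$$

*(ii) Let $\check w^-\mapsto\check w^+$ be the same step with $g^t-\delta$ in place of $g^t$. Then*
$$\tfrac12\|w^+-\check w^+\|_{H_t}^2\le\tfrac12\|w^--\check w^-\|^2_{H_t}-\delta^\top(x^+-\check x^+).$$

*Proof.* Let $\tilde w=\big(x^+,y^+,\lambda^--\beta_t(Ax^++By^--b)\big)$. The multiplier update gives $w^--w^+=M_t(w^--\tilde w)$. Direct multiplication gives
$$H_tM_t=\begin{pmatrix}G_{1,t}&0&0\\0&\beta_tB^\top B+G_{2,t}&(1-\alpha)B^\top\\0&-B&\beta_t^{-1}I\end{pmatrix}$$
and
$$H_tM_t+M_t^\top H_t-M_t^\top H_tM_t=\operatorname{diag}\Big(G_{1,t},G_{2,t},\frac{2-\alpha}{\beta_t}I\Big)\succeq0 .$$
Therefore, for all vectors $a,e$,
$$(a-e)^\top H_tM_te\le\tfrac12\|a\|^2_{H_t}-\tfrac12\|a-M_te\|_{H_t}^2.\tag{9}$$

The optimality conditions of the two subproblems are
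$$A^\top\tilde\lambda+G_{1,t}(x^--x^+)\in\partial(\varphi_t+\iota_{\mathcal X})(x^+),\qquad B^\top\lambda^++G_{2,t}(y^--y^+)\in\partial(\theta_2+\iota_{\mathcal Y})(y^+).$$
Here $\lambda^+=\tilde\lambda+(1-\alpha)(\lambda^--\tilde\lambda)+\beta_tB(y^--y^+)$. Put $f_t(w)=\varphi_t(x)+\theta_2(y)+\iota_{\mathcal X\times\mathcal Y}(u)$. Together with the definition of $\tilde\lambda$, the conditions read
$$H_tM_t(w^--\tilde w)\in\partial f_t(\tilde w)+F(\tilde w).\tag{10}$$

For (i), take the inner product of (10) with $\tilde w-w$. Use the $(2L/t)$-strong convexity of $\varphi_t$ and the identity
$$(\tilde w-w)^\top F(\tilde w)=(\tilde w-w)^\top F(w)=-\lambda^\top(Ku^+-b).$$
Then apply (9) with $a=w^--w$ and $e=w^--\tilde w$.

For (ii), let $\tilde w'$ be the auxiliary point of the second step. That step satisfies (10) with the operator $\partial f_t+F-(\delta,0,0)$. Put $a=w^--\check w^-$ and $e=a-(\tilde w-\tilde w')$, so that $a-M_te=w^+-\check w^+$. Monotonicity of $\partial f_t+F$ gives $(a-e)^\top H_tM_te\ge\delta^\top(x^+-\check x^+)$. Now apply (9). □

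Let $\delta^t=g^t-\nabla\theta_1(\underline x^t)$. For the analysis only, repeat stage $t$ from the same state with the exact gradient $\nabla\theta_1(\underline x^t)$. Denote the resulting points by $\check w^{t,j}$, with $\check w^{t,0}=w^{t-1}$, and put $\check u^t=\frac1m\sum_{j=1}^m\check u^{t,j}$. These points depend only on the samples of earlier stages.

**Lemma 5.** *For every $t$,*
$$t\,(\delta^t)^\top(\check x^t-\hat x^t)\le\Lambda m|\delta^t|_m^2 .$$

*Proof.* Define
$$d^j=w^{t,j}-\check w^{t,j},\qquad S_k=-t\sum_{j=1}^k(\delta^t)^\top(x^{t,j}-\check x^{t,j}),\qquad S=\max_{0\le k\le m}S_k\ge0 .$$
Since $d^0=0$, summing Lemma 4(ii) gives $\|d^k\|_{D_t}^2\le2S_k\le2S$ for all $k\le m$. By (6), Lemma 3(ii) applies to the vectors $d^j$. Hence
$$S_k\le|\delta^t|_m\Big\|t\sum_{j=1}^kd_u^j\Big\|_{P_m}\le|\delta^t|_m\,m\sqrt{\Lambda S}.$$
Maximizing over $k$ yields $S\le\Lambda m^2|\delta^t|_m^2$. The left side of the assertion equals $S_m/m$. □

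Let $\Gamma_t=t(t+1)/2$ and $\eta_t=t(\delta^t)^\top(x^*-\check x^t)$. Define
$$U_t(\lambda)=\Gamma_t\Phi_\lambda(\bar u^t)+L\|\hat x^t-x^*\|^2,\qquad V_t(\lambda)=U_t(\lambda)+\frac1{2m}\|w^t-(u^*,\lambda)\|^2_{D_t},$$
where the term containing $\Gamma_0$ is zero.

**Lemma 6.** *For every $t\ge1$ and every $\lambda$,*
$$V_t(\lambda)\le V_{t-1}(\lambda)+\eta_t+\Lambda m|\delta^t|_m^2.\tag{11}$$
*Moreover,*
$$\|t(\check u^t-u^*)\|_{P_m}^2\le\Lambda mV_{t-1}(\lambda^*).\tag{12}$$

*Proof.* For $u\in\mathcal X\times\mathcal Y$, let $u_\gamma=(1-\gamma_t)\bar u^{t-1}+\gamma_tu$. Then $x_\gamma-\underline x^t=\gamma_t(x-\hat x^{t-1})$. Smoothness and convexity give
$$\theta_1(x_\gamma)\le(1-\gamma_t)\theta_1(\bar x^{t-1})+\gamma_t\big[\theta_1(x^*)+\nabla\theta_1(\underline x^t)^\top(x-x^*)\big]+\tfrac{L\gamma_t^2}2\|x-\hat x^{t-1}\|^2 .$$
We have $\Gamma_t(1-\gamma_t)=\Gamma_{t-1}$, $\Gamma_t\gamma_t=t$ and $\Gamma_t\gamma_t^2\le2$. By convexity of $\theta_2$, it follows that
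$$\begin{aligned}\Gamma_t\Phi_\lambda(u_\gamma)\le{}&\Gamma_{t-1}\Phi_\lambda(\bar u^{t-1})+L\|x-\hat x^{t-1}\|^2\\&+t\big[\nabla\theta_1(\underline x^t)^\top(x-x^*)+\theta_2(y)-\theta_2(y^*)-\lambda^\top(Ku-b)\big].\end{aligned}$$
Let $\Psi(u)=\Gamma_t\Phi_\lambda(u_\gamma)+L\|x-x^*\|^2$ and $w=(u^*,\lambda)$. Taking $u=u^{t,j}$ and adding $t$ times Lemma 4(i), we obtain
$$\Psi(u^{t,j})+\tfrac12\|w^{t,j}-w\|^2_{D_t}\le U_{t-1}(\lambda)+\tfrac12\|w^{t,j-1}-w\|_{D_t}^2+t(\delta^t)^\top(x^*-x^{t,j}).\tag{13}$$
The function $\Psi$ is convex, and $\Psi(\hat u^t)=U_t(\lambda)$. Averaging (13) over $j$ and using $D_t\preceq D_{t-1}$ gives
$$V_t(\lambda)\le V_{t-1}(\lambda)+t(\delta^t)^\top(x^*-\hat x^t).$$
Lemma 5 now yields (11).

The points $\check w^{t,j}$ satisfy (13) without its last term. For $\lambda=\lambda^*$, both $\Psi$ and $U_{t-1}$ are nonnegative. Summation therefore gives $\|\check w^{t,j}-w^*\|^2_{D_t}\le2mV_{t-1}(\lambda^*)$ for $0\le j\le m$. By (6) and $Ku^*=b$, Lemma 3(ii) applies to $d^j=\check w^{t,j}-w^*$ with $S=mV_{t-1}(\lambda^*)$. This proves (12). □

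We can now prove the main theorem.

**Theorem 7.** *Let $N=mT$. For all $\alpha\in(0,2)$, $\tau>0$ and $\rho>0$, Algorithm 1 satisfies*
$$\mathbb E\,\mathcal E_\rho(\bar u^T)\le\frac{2LR^2m^2}{N^2}+\frac{2\tau R^2}N+\frac{8\kappa^2\rho^2}{\alpha^2\tau N}+\frac{160\sigma_m^2}{\alpha^2\tau}.\tag{14}$$
*In particular, if $v\ge\sigma_m$ and $\tau=\frac2{\alpha R}\sqrt{\kappa^2\rho^2+20Nv^2}$, then*
$$\mathbb E\,\mathcal E_\rho(\bar u^T)\le\frac{2LR^2m^2}{N^2}+\frac{8\kappa\rho R}{\alpha N}+\frac{36\,vR}{\alpha\sqrt N}.\tag{15}$$

*Proof.* For $\|\lambda\|\le\rho$,
$$V_0(\lambda)\le W:=LR^2+\frac Tm\Big(\tau R^2+\frac{4\kappa^2\rho^2}{\alpha^2\tau}\Big).$$
Inequality (11) holds on every sample path, and its noise terms do not depend on $\lambda$. Summing it and maximizing over $\|\lambda\|\le\rho$ gives
$$\Gamma_T\mathcal E_\rho(\bar u^T)\le W+\sum_{t=1}^T\eta_t+\Lambda\sum_{t=1}^Tm|\delta^t|_m^2 .\tag{16}$$
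Given the earlier stages, $\delta^t$ has mean zero and $m|\delta^t|_m^2$ has mean at most $\sigma_m^2$. By (11), (12) and induction, $V_t(\lambda^*)$ and $\eta_t$ are integrable. Hence $\mathbb E\eta_t=0$. Taking expectations in (16) and using $\Gamma_T\ge T^2/2$ proves (14).

For the stated $\tau$, the last three terms of (14) sum to at most $\frac{8R}{\alpha N}\sqrt{\kappa^2\rho^2+20Nv^2}$. This gives (15). □

For a general budget $N$ and any $m\le N$, take $T=\lfloor N/m\rfloor$. Then $mT\ge N/2$, so (15) proves (3) for each fixed $\alpha$.

**Corollary 8.** *Suppose that $\sigma_m\le\sigma_0+cm^{-\omega}$ for all $m$, where $\sigma_0,c\ge0$ and $\omega\in[0,1]$. With $m=\lceil N^{3/(4+2\omega)}\rceil$, $\rho\ge2\|\lambda^*\|$, and $\tau$ as in (15) for $v=\sigma_0+cm^{-\omega}$, both $\mathbb E|\theta(\bar u^T)-\theta(u^*)|$ and $\mathbb E\|A\bar x^T+B\bar y^T-b\|$ are*
$$\mathcal O\big(\sigma_0N^{-1/2}+N^{-(1+2\omega)/(2+\omega)}\big).$$

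*Proof.* Each of $m^2N^{-2}$, $m^{-\omega}N^{-1/2}$ and $N^{-1}$ is $\mathcal O(N^{-(1+2\omega)/(2+\omega)})$. Apply (15) and (4). □

**Remark 9.** (i) By Lemma 2(iii), every fixed problem with $K\neq0$ satisfies the hypothesis with $\sigma_0=\sigma_\parallel$ and $\omega=1$. Thus noise orthogonal to $\ker K$ costs only $\mathcal O(N^{-1})$, although the method never projects onto $\ker K$.

(ii) Smaller exponents give bounds that do not depend on conditioning. For example, let $B=0$ and let $A$ be the incidence operator enforcing consensus among $k$ agents on a cycle, with $\kappa=2$. Suppose the $k$ blocks of the noise are independent, each with variance at most $\sigma^2/k$. Then
$$\sigma_m^2\le\frac{\sigma^2}k\sum_{j=0}^{k-1}\frac1{1+m^2\sin^2(\pi j/k)}\le\sigma^2\Big(\frac1k+\frac2m\Big).$$
For fixed $L,R,\rho,\sigma$, the error is $\mathcal O((kN)^{-1/2}+N^{-4/5})$, uniformly in $k$.

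The next example shows that the change of algorithm is needed.

**Proposition 10.** *Let $\mathcal X=\{x\in\mathbb R^2:x_1\ge|x_2|\}$, $\theta_1(x)=x_1$, $A=(0\ \ 1)$, $b=0$, $B=0$, $\mathcal Y=\{0\}$ and $\theta_2=0$. Let $x^0=(1,0)$ and $G(x,\xi)=(1,2\xi)$, with $\xi$ uniform on $\{\pm1\}$. Algorithm 1 attains expected error $\mathcal O(N^{-1})$ on this problem. For the SLG-ADMM of Hu et al. (2024), with proximal matrix $\tau I-\beta A^\top A$ and any constant parameters $\alpha,\beta,\tau$ (possibly depending on $N$), the average of $x^1,\dots,x^N$ has expected objective error at least $1/(4\sqrt N)$.*

*Proof.* Here $x^*=0$ and $\lambda^*=0$. With $\kappa=1$ we have $\sigma_m\le2/m$, so Corollary 8 gives the first claim.

In SLG-ADMM, $x^{k+1}$ is the projection onto $\mathcal X$ of a point $(x_1^k-1/\tau,\ r_k-2\xi_k/\tau)$, where $r_k$ is determined by the past. The projection of $(p,q)$ has first coordinate $\max\{p,(p+|q|)/2,0\}$. Since $x_1^k\ge0$ and $\mathbb E|r_k-2\xi_k/\tau|\ge2/\tau$, we obtain
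$$\mathbb Ex_1^{k}\ge\frac1{2\tau},\qquad x_1^k\ge1-\frac k\tau\qquad(k\ge1).$$
If $\tau\le2\sqrt N$, the first inequality suffices. Otherwise $x_1^k\ge1/2$ for $k\le\lfloor\sqrt N\rfloor$, and the average is at least $\lfloor\sqrt N\rfloor/(2N)\ge1/(4\sqrt N)$. □

### 3.2 High probability performance analysis

In this subsection, suppose that for the chosen $m$ and some $v>0$,
$$\mathbb E\exp\{|G(x,\xi)-\nabla\theta_1(x)|_m^2/v^2\}\le e\qquad\text{for all }x\in\mathcal X.\tag{17}$$
The light-tail assumption of Hu *et al.* (2024) implies (17) with $v=\sigma$. We do not assume that $\mathcal X$ is bounded.

We use two standard facts. First, a centered scalar $X$ with $\mathbb Ee^{X^2/a^2}\le e$ satisfies $\mathbb Ee^{rX}\le e^{r^2a^2}$. For $|ra|\le1$, this follows from $e^z\le z+e^{z^2}$ and Jensen's inequality. Otherwise it follows from $rX\le r^2a^2/2+X^2/(2a^2)$.

Second, independent centered Euclidean vectors $\epsilon_i$ with $\mathbb Ee^{\|\epsilon_i\|^2/v^2}\le e$ satisfy
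$$\Pr\Big\{\Big\|\sum_{i=1}^m\epsilon_i\Big\|\ge\sqrt2(1+r)v\sqrt m\Big\}\le e^{-r^2/3}\qquad(r\ge0).\tag{18}$$
This is due to Juditsky and Nemirovski; see Ghadimi and Lan (2013, Lemma 2.3).

**Theorem 11.** *Assume (17). Let $\rho>0$ satisfy $\rho\ge\|\lambda^*\|$, let $\Theta\ge1$ and $N=mT$, and set $\tau=\frac2{\alpha R}\sqrt{\kappa^2\rho^2+20N\Theta v^2}$. There is an absolute constant $C$ such that, with probability at least $1-2e^{-\Theta}$,*
$$\mathcal E_\rho(\bar u^T)\le\frac{4LR^2m^2}{N^2}+\frac C\alpha\Big(\frac{\kappa\rho R}N+vR\sqrt{\frac\Theta N}\Big).$$

*Proof.* Write $\mathbb E_t$ for expectation given the stages before $t$. Integrating (18) in the norm $|\cdot|_m$ gives an absolute constant $C_0$ with $\mathbb E_t\exp\{m|\delta^t|^2_m/(C_0v^2)\}\le e$. By the inequalities of Jensen and Markov, with probability at least $1-e^{-\Theta}$,
$$\sum_{t=1}^Tm|\delta^t|_m^2\le2C_0\Theta Tv^2.\tag{19}$$

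We control the potential by induction, in the manner of Gorbunov *et al.* (2020). Let
$$\bar V=2W+(4C_0+16)\Theta T\Lambda v^2,\qquad \eta_t'=\eta_t\,\mathbf 1\{V_{t-1}(\lambda^*)\le\bar V\}.$$
Conditionally on the earlier stages, $\eta_t'$ is the mean of $m$ independent centered variables. By (12) and (17), the scalar fact applies to each of them with $a^2=v^2\Lambda m\bar V$. Thus $\mathbb E_te^{r\eta_t'}\le e^{r^2v^2\Lambda\bar V}$. The maximal inequality for nonnegative supermartingales, with $r=1/(4T\Lambda v^2)$, gives
$$\Pr\Big\{\max_{k\le T}\sum_{t=1}^k\eta'_t>\frac{\bar V}2\Big\}\le\exp\Big\{-\frac{\bar V}{16T\Lambda v^2}\Big\}\le e^{-\Theta}.$$

Suppose this event does not occur and (19) holds. If $V_t(\lambda^*)\le\bar V$ for all $t<k$, then (11) gives
$$V_k(\lambda^*)\le W+\bar V/2+2C_0\Theta T\Lambda v^2\le\bar V.$$
By induction, $\eta_t'=\eta_t$ for all $t$. Hence (16) gives $\mathcal E_\rho(\bar u^T)\le2\bar V/T^2$. Substituting $W$, $\Lambda$ and $\tau$ completes the proof. □

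**Remark 12.** With $v=\sigma$, $m=1$ and $\Theta=\ln N$, we get $\mathcal O(\sqrt{\ln N/N})$ with probability at least $1-2/N$ on any domain. Hu *et al.* (2024) obtain $\mathcal O(\ln N/\sqrt N)$ for bounded $\mathcal X$. If (17) holds for all $m$ with $v=\mathcal O(m^{-\omega})$, the faster rates of Corollary 8 hold with the same probability, up to a factor $\sqrt{\ln N}$.

### 3.3 Lower complexity bound

Call a positive sequence $v(m)$ a *profile* if $v(m)$ is nonincreasing and $mv(m)$ is nondecreasing. By Lemma 2(i), effective variances always have this monotonicity. Every profile satisfies
$$v(j)\ge v(m)\min\{1,m/j\}\qquad\text{for all }j,m.\tag{20}$$

Fix positive $L,R,\kappa,\rho$ and a profile $v$. Let $\mathcal P$ consist of the problems (1), in all dimensions, that satisfy the Assumption and
$$u^0=0\in\mathcal X\times\mathcal Y,\qquad\|K\|\le\kappa,\qquad\|u^*\|\le R,\qquad\|\lambda^*\|\le\rho/2,\qquad\sigma_m\le v(m)\ \text{ for all }m.$$

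An *$N$-step method* knows these parameters, the dimensions, $b$, $\mathcal X$, $\mathcal Y$ and $\theta_2$. It makes at most $Q=7N$ queries and returns $u^{\rm out}\in\mathcal X\times\mathcal Y$. Each query is an SFO call at a point of $\mathcal X$, or the product of a vector with $A$, $A^\top$, $B$ or $B^\top$. The method may use any measurable randomized rule. Algorithm 1 with $mT\le N$ is such a method.

A *core problem* is a member of $\mathcal P$ of the form
$$\min\{f(x)\mid A_0x=b_0,\ \|x\|\le R\},\qquad A_0\in\mathbb R^{q\times p},$$
with oracle $g$, a trivial $y$-block and $\lambda^*=0$.

Given samples $\xi_1,\dots,\xi_Q$, an *$\varepsilon$-span run* starts from the subspaces $\mathcal S=\{0\}\subset\mathbb R^p$ and $\mathcal S'=\operatorname{span}\{b_0\}\subset\mathbb R^q$. Call $x$ *admissible* if $\|x\|\le R$ and $\operatorname{dist}(x,\mathcal S)\le\varepsilon$. At step $l\le Q$, the run does at most one of the following:

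- It adjoins $A_0x$ to $\mathcal S'$, for some $x\in\mathcal S$.
- It adjoins $A_0^\top\zeta$ to $\mathcal S$, for some $\zeta\in\mathcal S'$.
- It adjoins $g(x,\xi_l)$ to $\mathcal S$, for some admissible $x$.

Finally, it returns an admissible point.

The next lemma reduces general methods to such runs. Random rotations are a standard tool here (Woodworth *et al.*, 2021), and Chewi *et al.* (2023) give a related reduction for matrix-vector queries.

**Lemma 13.** *Fix a core problem and $\varepsilon>0$. Suppose that, with probability at least $3/4$ over the samples, every $\varepsilon$-span run returns a point with $\mathcal E_\rho\ge\Delta$. Then every $N$-step method satisfies $\sup_{\mathcal P}\mathbb E\,\mathcal E_\rho(u^{\rm out})\ge\Delta/2$.*

*Proof.* For a large integer $J$, consider the following problem in a $p\times J$ matrix $X$:
$$\min\{f(Xe_1)\mid A_0X=b_0e_1^\top,\ \|X\|_F\le R\},$$
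with oracle $g(Xe_1,\xi)e_1^\top$. It has the same optimal value and effective variances as the core problem, and it belongs to $\mathcal P$. Rotate its primal and dual spaces by independent Haar orthogonal matrices. This preserves the ball and membership in $\mathcal P$. Run the method on the rotated problem.

Reveal the rotations only on the vectors that occur, namely the right-hand side, the queries, the answers and the output. Conditionally on what has been revealed, each rotation is a Haar isometry between the orthogonal complements of the revealed subspaces. Hence the new component of a query pulls back to a multiple of a uniform direction in the unrevealed subspace. We may generate that direction by projecting a fresh Gaussian vector.

The interaction can therefore be realized with standard Gaussian matrices $Z_l\in\mathbb R^{p\times J}$ and $Z_l'\in\mathbb R^{q\times J}$, $l\le Q+1$, independent of each other and of the samples. In unrotated coordinates, each primal query and the output lie in the span of the earlier primal answers and the $Z_l$. Each dual query lies in the span of $b_0e_1^\top$, the earlier dual answers and the $Z_l'$.

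Let $\Pi_Z$ be the orthogonal projector onto the span of all rows of these Gaussian matrices. By rotational invariance,
$$\mathbb E\|\Pi_Ze_1\|^2\le(p+q)(Q+1)/J.$$
For large $J$, we thus have $R\|\Pi_Ze_1\|\le\varepsilon$ with probability at least $3/4$.

On this event, put $e=e_1-\Pi_Ze_1$. The map $X\mapsto Xe$ annihilates every $Z_l$ and $Z_l'$, and it commutes with left multiplication by $A_0$ and $A_0^\top$. It sends $b_0e_1^\top$ and $g(\cdot,\xi)e_1^\top$ to multiples of $b_0$ and $g(\cdot,\xi)$. Moreover, $\|Xe_1-Xe\|\le\varepsilon$ whenever $\|X\|_F\le R$.

By induction, the images of all queries and answers lie in the subspaces of an $\varepsilon$-span run. The first column of each SFO query, and of the output, is admissible for that run. The error of the output is at least the core error of its first column. It is therefore at least $\Delta$ with probability at least $1/2$, and it is always nonnegative. Averaging over the rotations proves the claim. □

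We now construct three core problems. The second adapts the probabilistic zero-chains of Arjevani *et al.* (2023) and Woodworth *et al.* (2021). Their oracles usually erase the next gradient coordinate. Ours moves it to the far end of a path, so that the noise lies in the range of $A_0^\top$.

**Lemma 14.** *There is an absolute constant $c_0>0$ such that, for every $N$-step method, $\sup_{\mathcal P}\mathbb E\,\mathcal E_\rho(u^{\rm out})$ is at least $c_0$ times each of the following quantities:*

*(i) $\kappa\rho R/N$;*

*(ii) $LR^2/N^2$, and $\min\{LR^2m^2/N^2,\ v(m)R/\sqrt N\}$ for $2\le m\le N$;*

*(iii) $v(N)R/\sqrt N$.*

*Proof.* In each case we verify the hypothesis of Lemma 13.

(i) Take $p=q=Q+2$, $f=0$ and $g=0$. Let $(A_0x)_i=\frac\kappa2(x_i-x_{i-1})$ with $x_0=0$, and let $b_0=\frac{\kappa R}{2\sqrt p}e_1$. The vector with all entries $R/\sqrt p$ is a solution.

Each step extends the supports of $\mathcal S$ and $\mathcal S'$ by at most one coordinate. With $\varepsilon=R/(2\sqrt p)$, the output therefore has $|x_p|\le\varepsilon$. The entries of $A_0x-b_0$ sum to $\frac\kappa2(x_p-R/\sqrt p)$. Hence $\|A_0x-b_0\|\ge\kappa R/(4p)$, which proves (i).

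For the other cases, let $C_p\in\mathbb R^{(p-1)\times p}$ be given by $(C_px)_i=\frac\kappa2(x_i-x_{i+1})$, so that $\|C_p\|\le\kappa$. Suppose that $d\in\mathbb R^p$ has sum zero and partial sums at most $s$ in absolute value. Then $d=C_p^\top\zeta$ with $\zeta_i=\frac2\kappa\sum_{l\le i}d_l$. By Lemma 2(ii), for the constraint matrix $C_p$,
$$|d|_j^2\le\min\{\|d\|^2,\ 4ps^2/j^2\}.\tag{21}$$

(ii) Fix $1\le m\le N$ and set
$$k=\lfloor5Q/m\rfloor+1\le6Q/m,\qquad h=R(3k)^{-3/2}.$$
Let $L'=L$ if $m=1$, and $L'=\min\{L,\ v(m)/(h\sqrt m)\}$ otherwise.

*The problem.* The variable has $3k$ blocks $x_{(j)}\in\mathbb R^{3m}$. Put $A_0=I_{3k}\otimes C_{3m}$ and $b_0=0$. Let $a\in\mathbb R^{3m}$ have entries $1/\sqrt m$ on its first third and zero elsewhere. Define $c$ in the same way on the last third. Set $z_0=3kh$, $z_j=c^\top x_{(j)}$ and
$$f(x)=\sum_{j=1}^{3k}\psi(z_{j-1}-z_j),\qquad \psi(0)=0,\qquad\psi'(r)=\frac{L'}4\min\{(r-h)_+,h\}.$$
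This function is convex, nonnegative and $L'$-smooth. The point whose $j$th block has all entries $(3k-j)h/\sqrt m$ satisfies $A_0x=0$ and $f(x)=0$. Its squared norm is at most $(3k)^3h^2=R^2$. So it is a solution, with $\lambda^*=0$.

*The oracle.* Let $\ell(x)=\max\{j\ge0:|z_j|>h/2\}$. If $\ell=3k$, the oracle returns $\nabla f(x)$. Otherwise, the blocks of $\nabla f(x)$ beyond $\ell+1$ vanish, and block $\ell+1$ equals $-\mu c$ with $0\le\mu\le L'h/4$. The oracle replaces this block by
$$-\mu\big(a+m\xi(c-a)\big),\qquad\xi\sim\text{Bernoulli}(1/m).$$
The noise is $-\mu(m\xi-1)(c-a)$, which is centered. By (21) and (20),
$$\sigma_j^2\le(m-1)\Big(\frac{L'h}4\Big)^2\min\Big\{2,\frac{12m^2}{j^2}\Big\}\le v(j)^2 .$$
Thus we have a core problem.

*Progress of a run.* Take $\varepsilon=h/2$ and order the coordinates block by block. We maintain an index $i$, initially zero, such that $\mathcal S$ is supported on the first $i$ coordinates and $\mathcal S'$ on rows of $A_0$ involving only those coordinates. Let $r$ be the number of blocks whose last third meets $\{1,\dots,i\}$.

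Every admissible $x$ has $\ell(x)\le r$. So $i$ may be updated as follows:

- After a product, $i$ becomes $i+1$.
- After an SFO call with $\xi=0$, it becomes $\max\{i,3mr+m\}$.
- After an SFO call with $\xi=1$, it becomes $3m(r+1)$.

Each step raises $r$ by at most one. When $r$ first takes a given value, we have $i\le3mr$, while the next increase requires $i>3mr+2m$. That increase therefore needs a call with $\xi=1$ or more than $m$ products. By Markov's inequality, with probability at least $3/4$, every run ends with
$$r\le Q/m+\sum_{l=1}^Q\xi_l\le5Q/m<k.$$

On this event the output has $|z_k|\le h/2$, so the first $k$ differences $z_{j-1}-z_j$ have mean at least $2h$. By Jensen's inequality,
$$f(x)\ge k\psi(2h)=kL'h^2/8.$$
For $m=1$, this equals $LR^2/(216k^2)$. For $m\ge2$, it equals
$$\min\Big\{\frac{LR^2}{216k^2},\ \frac{v(m)R}{8\sqrt{27km}}\Big\}.$$
Since $km\le42N$, part (ii) follows.

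(iii) Take $p=4Q$, $A_0=C_p$ and $b_0=0$. Now let $c$ have all entries $1/\sqrt p$. Let $a$ have its first $Q$ entries equal to $4/\sqrt p$ and the others zero. With $\mu=v(Q)/(12\sqrt Q)$, put
$$f(x)=-\mu c^\top x,\qquad g(x,\xi)=-\mu\big(a+p\xi(c-a)\big),\qquad\xi\sim\text{Bernoulli}(1/p).$$
The point $Rc$ is a solution, with $\lambda^*=0$. By (21) and (20),
$$\sigma_j^2\le4Q\mu^2\min\{3,36Q^2/j^2\}\le v(j)^2.$$
With probability at least $3/4$, all samples are zero. Then $\mathcal S$ stays supported on the first $2Q$ coordinates. For $\varepsilon=R/10$, the output has $c^\top x\le(R+\varepsilon)/\sqrt2\le4R/5$, so its error is at least $\mu R/5$. Finally, $v(Q)\ge v(N)/7$ by (20). □

**Theorem 15.** *For all $N\ge1$, all positive $L,R,\kappa,\rho$ and every profile $v$,*
$$\inf_{N\text{-step methods}}\ \sup_{\mathcal P}\ \mathbb E\,\mathcal E_\rho(u^{\rm out})\ \asymp\ \frac{\kappa\rho R}N+\min_{1\le m\le N}\Big\{\frac{LR^2m^2}{N^2}+\frac{v(m)R}{\sqrt N}\Big\},$$
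*where $\asymp$ denotes equality up to absolute constant factors.*

*Proof.* The upper bound is (15) with $\alpha=1$, a minimizing $m$, and $T=\lfloor N/m\rfloor$.

For the lower bound, Lemma 14(i) supplies the first term. Write $a_m=LR^2m^2/N^2$, $b_m=v(m)R/\sqrt N$ and $E=\min_{m\le N}(a_m+b_m)$. If $a_1\ge b_1$, then $E\le2a_1$ and Lemma 14(ii) applies. If $a_N<b_N$, then $E\le2b_N$ and Lemma 14(iii) applies.

Otherwise, let $m\ge2$ be the least index with $a_m\ge b_m$. By (20),
$$E\le a_{m-1}+b_{m-1}\le2b_{m-1}\le4b_m=4\min\{a_m,b_m\},$$
and Lemma 14(ii) applies again. □

## 4. Conclusion

Under the assumptions of the original SLG-ADMM theorem, the attainable rate for (1) is governed by the effective variances $\sigma_m^2$. Sliding SLG-ADMM attains this rate for every fixed $\alpha\in(0,2)$. In the dimension-free oracle model, no randomized method improves it by more than a constant factor. If the noise is tangent to the constraint, then $\sigma_m$ does not decay and the order $N^{-1/2}$ remains necessary. Optimal tuning uses an upper bound on $\sigma_m$. Adaptation to an unknown profile and the strongly convex case are not treated here.
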